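\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\DeclareMathOperator{\poly}{poly}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\lead}[1]{\vspace{0.1in}\noindent\textbf{#1}}

\begin{document}
\title{Computing an Equilibrium in Combinatorial Auctions\\
with Many Submodular Bidders and Few Near Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider simultaneous second price auctions with $n$ submodular bidders
and $m$ items. The task is to turn a given allocation into an exact pure
no-overbidding equilibrium without losing welfare. Dobzinski, Fu and
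Kleinberg did this with polynomially many value queries when each item has a
constant number of competitors, and when all bidders are budget additive.

We extend both results, under conditions that concern only the values of
single items. First, $\poly(n,m,1/\delta)$ queries suffice if, for every
item, the positive values of the bidders that are not budget additive are
pairwise a factor $1+\delta$ apart. Hence \emph{every} submodular instance
becomes tractable, with high probability, once each valuation is multiplied
by a random factor in $[1,1+1/\poly(n,m)]$. Second, the constant bound on the
number of competitors is needed only for competitors that are nearly tied,
meaning that their values agree up to an inverse polynomial fraction of the
largest item value. Finally, for arbitrary integer submodular valuations with
item values at most $V$, we reduce the dependence on $V$ from linear to
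$V^{\alpha}$, for every fixed $\alpha>0$.
\end{abstract}

\section{Introduction}

A simple way to sell many items is to run a separate auction for each of
them. Christodoulou, Kov\'acs and Schapira \cite{CKS} showed that with second
price auctions and submodular bidders, every pure no-overbidding equilibrium
obtains half of the optimal welfare, and that the greedy algorithm finds such
an equilibrium. Allocations with a $1-1/e-o(1)$ fraction of the optimum can
be found efficiently \cite{V08}, so they asked whether better equilibria can
be found too. Dobzinski, Fu and Kleinberg \cite{DFK} approached this question
through black-box reductions, which take any allocation and return an
equilibrium that is at least as good. For general submodular valuations their
reduction is polynomial only when few bidders compete for each item. We show
that many competitors are harmless as long as they are not nearly tied.

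\lead{The Setting.} There are $n\ge2$ bidders and a set $M$ of $m$ items.
Bidder $i$ has a monotone submodular valuation $v_i$ with $v_i(\emptyset)=0$,
accessed by value queries. We write $v_i(j)=v_i(\{j\})$ and
$v_i(j|X)=v_i(X+j)-v_i(X)$, and we let $V=\max_{i,j}v_i(j)>0$. A bidder with
$v_i(j)>0$ is a \emph{competitor} for $j$. A bidder is \emph{budget additive}
if $v_i(X)=\min\{B_i,\sum_{j\in X}v_i(j)\}$ for some $B_i$. The welfare of an
allocation $S=(S_1,\dots,S_n)$ is $\sum_iv_i(S_i)$. By monotonicity we may
assume that all items are allocated.

Each bidder places a nonnegative bid on each item. An item goes to a highest
bidder, who pays the highest of the other bids. There is \emph{no
overbidding} if, for every bidder $i$ and every set $X$, the bids of $i$ on
$X$ sum to at most $v_i(X)$. An \emph{equilibrium} always means an exact pure
Nash equilibrium with no overbidding. To \emph{stabilize} an allocation is to
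find an equilibrium whose welfare is at least that of the allocation.

\lead{Our Goal: Stabilizing an Allocation with Many Bidders.} The paper
\cite{DFK} gives three ways to stabilize an allocation:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item with $\poly(n,m)$ queries, if all bidders are budget additive;
\item with $\poly(n,m)\cdot m^t$ queries, if every item has at most $t$
competitors;
\item with $\poly(n,m)\cdot V$ queries, if the valuations are integer valued.
\end{enumerate}
We know of no published improvement of these bounds. The closest later work
is by Anshelevich and Sekar \cite{AS}. They match the $1-1/e$ guarantee for
any number of submodular bidders, but only with a $(1+\epsilon)$-approximate
equilibrium. For exact equilibria, one can combine \cite{CKS} with the
analysis of the greedy algorithm in random order \cite{KMZ,BFFG}. This gives
a $0.5096$ fraction of the optimum, but it cannot use a better starting
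allocation. One could also search for a local maximum of the welfare, since
every local maximum supports an equilibrium \cite{CKS}. That takes
exponentially many value queries \cite{BDO}, and even exponential
communication \cite{BDN}.

We strengthen each of the three statements. Our main result allows any number
of arbitrary submodular bidders next to the budget additive ones.

\lead{Theorem:} Suppose that for every item $j$, the values $v_i(j)$ of the
competitors that are not budget additive are pairwise a factor of at least
$1+\delta$ apart. Then any allocation can be stabilized with
$\poly(n,m,1/\delta)$ value queries.

\vspace{0.1in}\noindent
The hypothesis is empty when all bidders are budget additive, so the theorem
contains the first statement. For the other bidders it says nothing about
bundles of two or more items, and the bound does not depend on the magnitudes
of the values.

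The hypothesis also holds for typical instances in the sense of smoothed
analysis \cite{ST}. Take any submodular valuations and multiply each by an
independent uniform factor in $[1,1+\epsilon]$. With probability $1-\zeta$,
every allocation of the perturbed instance can be stabilized with
$\poly(n,m,1/\epsilon,1/\zeta)$ queries (Corollary~\ref{cor:mult}). Starting
from the allocation of \cite{V08}, we get an exact equilibrium of the
perturbed instance with expected welfare $1-1/e-o(1)$ times its optimum. For
submodular bidders, polynomially many value queries cannot guarantee a better
constant even when incentives are ignored \cite{MSV}.

Our second result counts only those competitors that are nearly tied. Taking
$\delta=1$ recovers the second statement, and with it the case of a constant
number of bidders.

\lead{Theorem:} Suppose that for every item $j$, each interval of length
$\delta V$ contains the values $v_i(j)$ of at most $t$ competitors, where
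$0<\delta\le1$. Then any allocation can be stabilized with
$\poly(n,m)\cdot m^t/\delta$ value queries.

\vspace{0.1in}\noindent
The third result needs no assumption on ties.

\lead{Theorem:} If the valuations are integer valued, then for every
$0<\alpha\le1$ any allocation can be stabilized with
$(nm/\alpha)^{O(1/\alpha)}\cdot V^{\alpha}$ value queries.

\vspace{0.1in}\noindent
For values with polynomially many bits, this replaces the factor $V$ in the
third statement by $2^{O(\sqrt{\log V\log(nm)})}$. We do not claim a
polynomial bound for all submodular instances. If an instance has both many
near ties and very large numbers, all three of our bounds may be
superpolynomial.

\lead{When It Pays to Lower a Price.} In the stealing procedure of
\cite{DFK} (see also \cite{FKL}), a bidder takes an item whenever its
marginal value exceeds the price. The procedure can be slow because prices
may rise in tiny steps. Suppose that all available steps are tiny, although
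some item is priced well below its holder's value for that item alone. We
show that the holder can then \emph{release} another item. It lets a rival
have that item at a price that may be slightly lower than the current one,
and in return it can raise one of its remaining prices by much more. The
welfare still increases.

For a suitable potential function of the prices, the gain outweighs the loss.
The only steals that make no measurable progress are then steals of items
priced close to their holder's single-item value. In the absence of near
ties, such a steal moves the item to a bidder that values it more, and this
cannot happen many times in a row. The algorithm need not reach a local
maximum. In fact, local maxima remain hard to find under our hypothesis
(Appendix~\ref{app:local}).

\section{Stealing and Releasing Items}\label{sec:tools}

This section develops the operations that our algorithms share. For a vector
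$p$ and a set $X$ we write $p(X)=\sum_{j\in X}p_j$.

Fix an allocation $S$ and prices $p\ge0$. The \emph{slack} of
$X\subseteq S_i$ is $s(X)=v_i(X)-p(X)$. The prices are \emph{feasible} if no
slack is negative. In that case $s$ is nonnegative and submodular on the
subsets of $S_i$, so
\begin{equation}\label{eq:uncross}
s(X\cap Y)\le s(X)+s(Y)\qquad\text{and}\qquad s(X\cup Y)\le s(X)+s(Y).
\end{equation}
The \emph{gap} of $j\in S_i$ is $g_j=v_i(j)-p_j$. Its \emph{room} is
$\min\{s(X):j\in X\subseteq S_i\}$. The room is the largest feasible increase
of $p_j$, and it is at most $g_j$. To \emph{saturate} feasible prices, raise
each price in turn by its current room. Every item then lies in a set of zero
slack, so \eqref{eq:uncross} gives $p(S_i)=v_i(S_i)$ for all $i$. These are
standard facts about polymatroids \cite{Sch}.

The \emph{offer} for $j\in S_i$ is $q_j=\max_{i'\ne i}v_{i'}(j|S_{i'})$. A
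set $T\subseteq S_i$ is \emph{violated} if $q(T)>v_i(T)$. All our algorithms
look for an allocation with no violated set, for the following reason.

\begin{claim}\label{cl:eq}
Suppose that $S$ has no violated set, and let $b$ be obtained by saturating
$q$. Let each bidder $i$ bid $b_j$ on every $j\in S_i$ and $0$ elsewhere.
Under any tie-breaking rule, this is an equilibrium with at least the welfare
of $S$.
\end{claim}
\begin{proof}
The vector $q$ is feasible by assumption, so $b$ is feasible and there is no
overbidding. Bidder $i$ pays nothing and wins all items on which it bids a
positive amount. By feasibility these are worth at least $b(S_i)=v_i(S_i)$.
If $i$ deviates and wins a set $X$, it pays at least
$b(X\setminus S_i)\ge\sum_{j\in X\setminus S_i}v_i(j|S_i)\ge v_i(X)-v_i(S_i)$.
Its utility is then at most $v_i(S_i)$.
\end{proof}

A \emph{steal} of $j$ moves $j$ to a bidder $i'$ that attains the offer
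$q_j$, and sets $p_j$ to this offer. Unlike in \cite{DFK}, a steal is allowed
to lower the price. Prices stay feasible, because
$p(X)+v_{i'}(j|S_{i'})\le v_{i'}(X+j)$ for all $X\subseteq S_{i'}$.

\begin{claim}\label{cl:minimal}
Let $p$ be feasible and let $T\subseteq S_i$ be an inclusion-minimal violated
set.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] A steal of any item of $T$ strictly increases the welfare.
\item[(b)] Some $j\in T$ has $q_j>p_j$.
\item[(c)] If $q_j-p_j\le x$ for all $j\in T$, then $s(T)\le mx$, and
$p_k-q_k\le mx$ for all $k\in T$.
\end{enumerate}
\end{claim}
\begin{proof}
For $k\in T$, minimality gives $q(T-k)\le v_i(T-k)$. Hence
$q_k>v_i(k|T-k)\ge v_i(k|S_i-k)$, which is (a). Both (b) and (c) follow from
$0\le s(T)<\sum_{j\in T}(q_j-p_j)$.
\end{proof}

For $j\in U$, adding the items of $U$ one at a time, starting with $j$, shows
that
\begin{equation}\label{eq:first}
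v_i(U)\ge v_i(j)+\sum_{k\in U-j}v_i(k|U-k).
\end{equation}
We can now prove the key lemma. If a set of small slack contains an item with
a large gap, then giving up one item of the set creates a lot of room for
another.

\begin{lemma}[Release Lemma]\label{lem:release}
Let $p$ be feasible, and let $j\in U\subseteq S_i$ have gap $g>0$. If
$s(U)\le g/(2m^2)$, then there are distinct items $k,\ell\in U$ such that
$p_k\ge g/(2m)$ and, once $k$ is removed from $S_i$, the room of $\ell$ is at
least $g/(2m^2)$.
\end{lemma}
\begin{proof}
Since $s(\{j\})=g>s(U)$, we have $|U|\ge2$. Every $k\in U$ satisfies
\[
s(U-k)=s(U)+p_k-v_i(k|U-k).
\]
Sum this over $k\in U-j$ and apply \eqref{eq:first}:
\[
\sum_{k\in U-j}s(U-k)\ \ge\ (|U|-1)s(U)+p(U)-p_j-v_i(U)+v_i(j)
\ =\ (|U|-2)s(U)+g\ \ge\ g.
\]
Choose $k\in U-j$ with $s(U-k)\ge g/m$. Then
$p_k\ge s(U-k)-s(U)\ge g/(2m)$.

For each $\ell\in U-k$, let $R_\ell$ be a set of least slack with
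$\ell\in R_\ell\subseteq S_i-k$. Thus $s(R_\ell)$ is the room of $\ell$ after
$k$ is removed. The union of the sets $R_\ell\cap U$ is $U-k$, so
\eqref{eq:uncross} gives
\[
\frac gm\ \le\ s(U-k)\ \le\ \sum_{\ell\in U-k}s(R_\ell\cap U)
\ \le\ \sum_{\ell\in U-k}\bigl(s(R_\ell)+s(U)\bigr).
\]
Therefore some $\ell$ has $s(R_\ell)\ge g/m^2-s(U)\ge g/(2m^2)$.
\end{proof}

\begin{remark}\label{rem:sfm}
A submodular function on $m$ elements can be minimized with $\poly(m)$ value
queries and arithmetic operations \cite{IFF,Sch}. So we can compute rooms,
and we can find the items $k,\ell$ of Lemma~\ref{lem:release} by trying all
pairs. Minimizing $v_i(X)-q(X)$ over $X\subseteq S_i$ finds a violated set
$T$ if there is one. Repeating the search inside the sets $T-k$ shrinks it to
a minimal one. Each operation in this section therefore takes $\poly(n,m)$
queries, and it remains to count operations.
\end{remark}

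\section{An Algorithm for Separated Bidders}\label{sec:separated}

\begin{definition}
Let $0<\delta\le1$. An instance is \emph{$\delta$-separated} if for every
item $j$ and every two competitors $i\ne i'$ for $j$, neither of them budget
additive, we have $v_i(j)\ge(1+\delta)v_{i'}(j)$ or
$v_{i'}(j)\ge(1+\delta)v_i(j)$.
\end{definition}

Set $\eta=\delta/2$ and $L=32n^2m^5/\eta$. Call an item $j\in S_i$
\emph{discounted} if $g_j>\eta\,v_i(j)$. The following procedure starts from
the given allocation with all prices $0$. It does not need to know which
bidders are budget additive.

\lead{The Steal-or-Release Procedure.} Repeat the following iteration.
\begin{enumerate}
\item Saturate the prices. If there is no violated set, return the bids of
Claim~\ref{cl:eq}. Otherwise take a minimal violated set $T\subseteq S_i$,
and let $J=\{j\in T:q_j>p_j\}$.
\item\label{st:minor} If some $j\in J$ is not discounted, steal it and end
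the iteration.
\item\label{st:big} If some $j\in J$ has $q_j-p_j\ge g_j/L$, steal it and end
the iteration.
\item\label{st:repair} Otherwise let $j$ be a discounted item of $T$ with the
largest gap. Put $g=g_j$ and $\rho=g/(4m^2)$. Call an item of $S_i$
\emph{expensive} if its price is at least $2nm\,v_i(j)$. Let $U$ have the
least slack among the subsets of $S_i$ that contain $j$ and no expensive item.
\begin{enumerate}
\item If $s(U)\ge\rho$, raise $p_j$ by $\rho$ and lower the price of every
expensive item by $\rho$.
\item If $s(U)<\rho$, apply Lemma~\ref{lem:release} to $j$ and $U\cap T$.
Steal $k$, and raise $p_\ell$ by $g/(2m^2)$.
\end{enumerate}
\end{enumerate}

\begin{theorem}\label{thm:main}
On a $\delta$-separated instance with submodular bidders, the procedure
stabilizes any allocation in $O(n^5m^8/\delta^2)$ iterations, each of which
makes $\poly(n,m)$ value queries.
\end{theorem}

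Call an iteration \emph{minor} if it ends in Step~\ref{st:minor}, and
\emph{major} if it ends in Step~\ref{st:big} or~\ref{st:repair}. We first
check that the procedure is well defined. We then bound the number of major
iterations, and finally the number of consecutive minor ones. Only the last
part uses separation.

\begin{claim}\label{cl:valid}
Every iteration is well defined, keeps the prices feasible, and does not
decrease the welfare. In Step~\ref{st:repair}(b), the price of $k$ falls by
at most $mg/L$.
\end{claim}
\begin{proof}
Only items of $T$ are stolen, so the welfare does not decrease, by
Claim~\ref{cl:minimal}(a). Steals preserve feasibility. It remains to
consider Step~\ref{st:repair}.

There $J$ is nonempty and all its items are discounted. So $j$ exists, and
$v_i(j)\ge g>0$. The item $j$ is not expensive, since $p_j\le v_i(j)$. Every
item of $J$ has gap at most $g$, and Step~\ref{st:big} did not apply. Hence
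no offer in $T$ exceeds the price by more than $g/L$.
Claim~\ref{cl:minimal}(c) now gives $s(T)\le mg/L\le\rho$, and
$p_k-q_k\le mg/L$ for all $k\in T$.

In case (a) the prices stay nonnegative, because $\rho\le v_i(j)$. The total
price of a set rises only if the set contains $j$ and no expensive item. It
then rises by $\rho$, and every such set has slack at least $\rho$.

In case (b), \eqref{eq:uncross} gives $s(U\cap T)\le2\rho=g/(2m^2)$. So the
lemma applies, and the increase of $p_\ell$ is feasible.
\end{proof}

\begin{lemma}\label{lem:major}
On every submodular instance there are at most
$nmL/\eta=O(n^3m^6/\delta^2)$ major iterations.
\end{lemma}
\begin{proof}
Consider the potential
\[
\Psi=\sum_{j\in M}\psi_j(p_j),\qquad\text{where}\quad
\psi_j(x)=\sum_{i:\,v_i(j)>0}\min\Bigl\{1,\frac{x}{v_i(j)}\Bigr\}.
\]
It depends only on the prices and lies in $[0,nm]$. Each $\psi_j$ is
nondecreasing and concave, with $\psi_j(0)=0$ and $\psi_j\le n$. This gives
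two rules.
\begin{itemize}\setlength{\itemsep}{0pt}
\item Raising the price of $j\in S_i$ by at least $x$, where $0<x\le g_j$,
gains at least $x/v_i(j)$.
\item Lowering a positive price $p_k$ by $x$ loses at most $nx/p_k$.
\end{itemize}
Saturation and minor iterations only raise prices. So it suffices to show
that each major iteration gains at least $\eta/L$.

\emph{Step~\ref{st:big}.} The stolen item is discounted, because
Step~\ref{st:minor} did not apply. The gain is at least
$g_j/(L\,v_i(j))\ge\eta/L$.

\emph{Step~\ref{st:repair}(a).} Item $j$ gains at least $\rho/v_i(j)$. The
expensive items together lose at most
$m\cdot n\rho/(2nm\,v_i(j))=\rho/(2v_i(j))$. The net gain is at least
$\rho/(2v_i(j))\ge\eta/(8m^2)\ge\eta/L$.

\emph{Step~\ref{st:repair}(b).} We first bound $v_i(\ell)$. Since
$\ell\in U$, it is not expensive, so $p_\ell<2nm\,v_i(j)<2nmg/\eta$. If
$\ell$ is discounted, then $g_\ell\le g$ because $\ell\in T$, and thus
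$v_i(\ell)\le p_\ell+g$. If $\ell$ is not discounted, then
$v_i(\ell)\le p_\ell/(1-\eta)\le2p_\ell$. In both cases
$v_i(\ell)\le4nmg/\eta$. Hence item $\ell$ gains at least
\[
\frac{g}{2m^2}\cdot\frac{\eta}{4nmg}=\frac{\eta}{8nm^3}.
\]
The price of $k$ is at least $g/(2m)$ and falls by at most $mg/L$. So item
$k$ loses at most $2nm^2/L=\eta/(16nm^3)$. The net gain is at least
$\eta/(16nm^3)\ge\eta/L$.
\end{proof}

The first half of the next proof adapts the treatment of budget additive
bidders in \cite{DFK}.

\begin{lemma}\label{lem:minor}
On a $\delta$-separated instance, a run of consecutive minor iterations has
length $O(n^2m^2)$.
\end{lemma}
\begin{proof}
During the run no price falls, and every steal strictly raises the price of
the stolen item.

Fix a budget additive bidder $i$, and consider the moments of the run at
which $i$ is about to steal. At such a moment $i$ has a positive marginal
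value, so $v_i(S_i)<B_i$ and $v_i(S_i)=\sum_{k\in S_i}v_i(k)$. The prices are
saturated, so $p_k=v_i(k)$ for every $k\in S_i$. If one of these items is
later stolen from $i$, its price exceeds $v_i(k)$, and it cannot return to
$i$ during the run. Thus each item belongs to $S_i$ over one interval of
these moments, and $S_i$ takes at most $2m+1$ different values at them.
Bidder $i$ cannot steal an item $j$ twice while holding the same bundle
$S_i$, since the first steal sets $p_j=v_i(j|S_i)$. So the budget additive
bidders together make at most $nm(2m+1)$ steals.

Now suppose that $i'$ steals $j$ from $i$, and neither bidder is budget
additive. We claim that $v_{i'}(j)>v_i(j)$. Since $j$ is not discounted,
\[
v_{i'}(j)\ \ge\ q_j\ >\ p_j\ \ge\ (1-\eta)\,v_i(j)\ \ge\
\frac{v_i(j)}{1+\delta}.
\]
The claim is immediate if $v_i(j)=0$, and follows from separation otherwise.
So in the sequence of steals of a fixed item, at most $n$ in a row are made
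by bidders that are not budget additive. The run therefore has at most
$(n+1)\bigl(nm(2m+1)+m\bigr)$ steals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:major} and~\ref{lem:minor} bound the number of iterations,
and Remark~\ref{rem:sfm} bounds the cost of each. (Finding $U$ is one more
submodular minimization.) By Claims~\ref{cl:valid} and~\ref{cl:eq}, the
output is an equilibrium with at least the initial welfare.
\end{proof}

\begin{corollary}\label{cor:mult}
Let $v_1,\dots,v_n$ be arbitrary submodular valuations, let
$0<\epsilon,\zeta\le1$, and let $c_1,\dots,c_n$ be independent and uniform in
$[1,1+\epsilon]$. With probability at least $1-\zeta$, every allocation of
the instance $(c_1v_1,\dots,c_nv_n)$ can be stabilized with
$\poly(n,m,1/\epsilon,1/\zeta)$ value queries.
\end{corollary}
\begin{proof}
Fix an item, two of its competitors $i,i'$, and the factor $c_{i'}$. The
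values of $c_i$ for which this pair violates $\delta$-separation form a
subinterval of $[1,2]$ whose endpoints have ratio at most $(1+\delta)^2$. Its
length is at most $2(1-(1+\delta)^{-2})\le4\delta$. By a union bound,
separation fails with probability at most $2n^2m\delta/\epsilon$. Apply
Theorem~\ref{thm:main} with $\delta=\epsilon\zeta/(2n^2m)$.
\end{proof}

\section{An Algorithm for a Bounded Number of Near Ties}\label{sec:ties}

We now allow near ties among arbitrary submodular bidders. In this section
closeness is measured relative to the largest item value $V$.

\begin{definition}
Let $0<\delta\le1$ and $1\le t\le n$. An instance is
\emph{$(t,\delta)$-restricted} if for every item $j$, each closed interval of
length $\delta V$ contains the values $v_i(j)$ of at most $t$ competitors.
\end{definition}

\begin{theorem}\label{thm:ties}
On a $(t,\delta)$-restricted instance with submodular bidders, any allocation
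can be stabilized with $\poly(n,m)\cdot m^t/\delta$ value queries.
\end{theorem}

We use the procedure TOP-STEAL of \cite{DFK} as a black box.

\begin{theorem}[{\cite[Section 2]{DFK}}]\label{thm:dfk}
Suppose that the bidders are submodular and every item has at most $t$
competitors. Given an allocation, TOP-STEAL makes $\poly(n,m)\cdot m^t$ value
queries. It returns an allocation of at least the same welfare, together with
no-overbidding bids in which the holder of each item $j$ bids at least $q_j$.
In particular, the returned allocation has no violated set.
\end{theorem}

We may assume that in the returned allocation, every item that has a
competitor is held by one. Indeed, if $j$ is held by a non-competitor, then
$q_j=0$, because $\{j\}$ is not violated. So $j$ has zero marginal value for
every bidder. Moving it to a competitor changes neither the welfare nor any
offer, and creates no violated set.

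Now consider a $(t,\delta)$-restricted instance, and let $\Delta=\delta V/t$.
Items without competitors can be ignored. Sort the competitors of each other
item $j$ by $v_i(j)$, and cut the list wherever two consecutive values differ
by more than $\Delta$. We call the pieces the \emph{clusters} of $j$. A
cluster has at most $t$ members, since $t+1$ consecutive members would lie in
an interval of length $t\Delta=\delta V$.

\lead{The Cluster Procedure.} First move every item that is held by a
non-competitor to a competitor. This does not decrease the welfare. Then
repeat the following iteration.
\begin{enumerate}
\item Let $E_i$ be the set of items $j$ for which bidder $i$ is in the same
cluster of $j$ as the current holder. Run TOP-STEAL from the current
allocation on the valuations $v'_i(X)=v_i(X\cap E_i)$, and adopt the
allocation that it returns.
\item A move of one item to another bidder is \emph{large} if it increases
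the welfare by at least $\Delta/m$. It is \emph{upward} if it strictly
increases the welfare and takes the item to a higher cluster. If there is a
large or an upward move, make one. Otherwise return the bids of
Claim~\ref{cl:eq}.
\end{enumerate}

The valuations $v'_i$ are submodular, and under them every item has at most
$t$ competitors. We have $S_i\subseteq E_i$ both before and after Step 1. So
this step keeps every item in its cluster and does not decrease the true
welfare. A move in Step 2 strictly increases the welfare, so its recipient is
a competitor.

\begin{claim}\label{cl:cluster}
When the procedure stops, there is no violated set.
\end{claim}
\begin{proof}
Suppose that $T\subseteq S_i$ is a minimal violated set. For $k\in T$, let
$i_k$ be a bidder that attains $q_k$. Moving $k$ to $i_k$ increases the
welfare by $q_k-v_i(k|S_i-k)$, which is positive by
Claim~\ref{cl:minimal}(a). The move is neither large nor upward. Hence
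$v_i(k|T-k)\ge v_i(k|S_i-k)>q_k-\Delta/m$, and $i_k$ lies in the cluster of
$i$ or in a lower one.

If every $i_k$ were in the cluster of $i$, then $T$ would be violated under
the valuations $v'$ as well, contrary to Theorem~\ref{thm:dfk}. So for some
$j\in T$ the bidder $i_j$ is in a lower cluster, and
$q_j\le v_{i_j}(j)<v_i(j)-\Delta$. By \eqref{eq:first},
\[
v_i(T)\ \ge\ v_i(j)+\sum_{k\in T-j}v_i(k|T-k)\ >\
q_j+\Delta+\sum_{k\in T-j}\Bigl(q_k-\frac\Delta m\Bigr)\ \ge\ q(T).
\]
Thus $T$ is not violated, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
The welfare never decreases and is at most $mV$, so there are at most
$m^2t/\delta$ large moves. Only a large move can take an item to a lower
cluster, so at most $nm$ other moves occur in a row. The procedure therefore
calls TOP-STEAL $O(nm^3t/\delta)$ times. Its output is an equilibrium by
Claims~\ref{cl:cluster} and~\ref{cl:eq}.
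\end{proof}

Because ties between two bidders are now allowed, additive noise gives a
bound in expectation.

\begin{corollary}\label{cor:add}
Let $v_1,\dots,v_n$ be arbitrary submodular valuations, let $0<\epsilon\le1$,
and let $r_1,\dots,r_n$ be independent and uniform in $[0,\epsilon V]$. For
the valuations $v_i(X)+r_i|X|$, any allocation can be stabilized with an
expected $\poly(n,m)/\epsilon$ value queries. The allocation may depend on
the $r_i$.
\end{corollary}
\begin{proof}
For $n=2$ use Theorem~\ref{thm:dfk}. Otherwise let $w$ be the least length of
an interval that contains the perturbed values of three bidders for one item.
It can be computed with $nm$ queries. Perturbed item values are at most $2V$,
so the perturbed instance is $(2,w/(4V))$-restricted. By
Theorem~\ref{thm:ties}, $\poly(n,m)\cdot V/w$ queries suffice.

Fix an item and three bidders, and condition on the noise of the first. Each
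of the other two values is within $x$ of the first with probability at most
$2x/(\epsilon V)$, independently. A union bound gives
$\Pr[V/w\ge y]\le4n^3m/(\epsilon y)^2$. Integrating over $y$ gives
$\mathbb E[V/w]\le4\sqrt{n^3m}/\epsilon$.
\end{proof}

\section{An Algorithm for Arbitrary Integer Valuations}\label{sec:integer}

Finally we drop all assumptions on ties. We use the Release Lemma again, with
a potential under which the loss from a release is smaller than the gain at
every scale.

\begin{theorem}\label{thm:integer}
Let the valuations be submodular and integer valued. For every
$0<\alpha\le1$, any allocation can be stabilized with
$(nm/\alpha)^{O(1/\alpha)}\cdot V^\alpha$ value queries. In particular, if
$\log V\le\poly(n,m)$, then $\poly(n,m)\cdot2^{O(\sqrt{\log V\log(nm)})}$
queries suffice.
\end{theorem}

Let $K=m(8nm^2/\alpha)^{1/\alpha}$, and note that $K\ge8m^3$.

\lead{The Integer Procedure.} Start from the given allocation with all prices
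$0$, and repeat the following iteration.
\begin{enumerate}
\item If there is no violated set, return the bids of Claim~\ref{cl:eq}.
Otherwise take a minimal violated set $T\subseteq S_i$.
\item If some $j\in T$ has $q_j>p_j$ and $q_j-p_j\ge g_j/K$, steal it and end
the iteration.
\item Otherwise let $j$ be an item of $T$ with the largest gap, and put
$g=g_j$. Apply Lemma~\ref{lem:release} to $j$ and $T$. Steal $k$, and then
raise $p_\ell$ by its room.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:integer}]
Offers and rooms are integers, so the prices remain integers. We first check
Step 3. By Claim~\ref{cl:minimal}(b), some offer in $T$ exceeds its price by
at least $1$. Since Step 2 did not apply, $g>K$, and no offer in $T$ exceeds
its price by more than $g/K$. By Claim~\ref{cl:minimal}(c),
$s(T)\le mg/K\le g/(2m^2)$, so the lemma applies. By the same claim, $p_k$
falls by at most $mg/K$. All steps keep the prices feasible, and the welfare
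increases by Claim~\ref{cl:minimal}(a).

To count iterations, consider
\[
\Phi=\sum_{i=1}^n\sum_{j\in M}\max\{0,\ v_i(j)+1-p_j\}^{\alpha},
\]
which lies between $0$ and $nm(V+1)^\alpha$. We show that every iteration
decreases $\Phi$ by at least $\alpha/(2K)$.

\emph{Step 2.} The price of $j$ rises by at least
$\max\{1,g_j/K\}\ge(g_j+1)/(2K)$. No term of $\Phi$ increases. The term of
the pair $(i,j)$ decreases by at least
\[
(g_j+1)^\alpha\Bigl(1-\bigl(1-\tfrac1{2K}\bigr)^{\alpha}\Bigr)
\ \ge\ \frac{\alpha}{2K}.
\]

\emph{Step 3.} The price of $\ell$ rises by at least $g/(2m^2)$ and by at
most $g_\ell$. Also $g_\ell+1\le2g$, because $\ell\in T$. By the concavity of
$x^\alpha$, the term of $(i,\ell)$ decreases by at least
\[
\frac{g}{2m^2}\cdot\alpha(2g)^{\alpha-1}\ \ge\ \frac{\alpha g^\alpha}{4m^2}.
\]
Since $(x+y)^\alpha\le x^\alpha+y^\alpha$, the $n$ terms of item $k$ together
increase by at most $n(mg/K)^\alpha=\alpha g^\alpha/(8m^2)$. The net decrease
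is at least $\alpha/(8m^2)\ge\alpha/(2K)$.

So there are at most $2nmK(V+1)^\alpha/\alpha$ iterations before the
procedure returns, and each takes $\poly(n,m)$ queries. This proves the first
bound. For the second, take
$1/\alpha=1+\lfloor\sqrt{\log V/\log(nm)}\rfloor$.
\end{proof}

\appendix
\section{Local Maxima of Separated Instances}\label{app:local}

An allocation is a \emph{local maximum} if no move of a single item increases
the welfare. Finding one for two submodular bidders requires exponentially
many value queries \cite[Proposition 4.7]{BDO}. This remains true for
$1$-separated instances, so Theorem~\ref{thm:main} cannot be proved by
running local search to completion.

Given $v_1$ and $v_2$, add a new item $z$ and define
\[
u_1(X)=v_1(X-z)+2V\cdot\min\{1,|X|\}+|X\cap\{z\}|,
\qquad u_2(X)=v_2(X-z).
\]
Both valuations are monotone and submodular, and $u_1(j)\ge2u_2(j)$ for every
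item $j$. In a local maximum, bidder $1$ holds $z$. As long as it does, the
new welfare is the original welfare plus $2V+1$. Deleting $z$ from a local
maximum of $(u_1,u_2)$ therefore gives a local maximum of $(v_1,v_2)$.

\end{document}
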